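# A Short Proof that Finite Markov Length Implies Local Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Liu, Zhang and Gao proved that a diffusion process can be reversed by local denoisers as long as its conditional mutual information decays exponentially with distance. Their argument combines a recovery inequality with a layer-by-layer analysis of a reorganized circuit. We prove the theorem by dividing two Bayes formulas. The noise kernel cancels, and the relative entropy between the exact and the locally denoised trajectories equals the conditional mutual information destroyed by the noise gates, summed over the gates. One use of Pinsker's inequality then gives the theorem, with the same denoisers and a smaller radius.

## I. Introduction

A diffusion model generates data by undoing a noise process [1, 2]. The noise acts on a few pixels at a time, but the exact denoiser for those pixels may depend on the whole image. It is therefore useful to know when a denoiser that sees only a small neighborhood is good enough.

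Hu, Liu, Zhang and Gao [3] gave a sufficient condition in terms of the *Markov length* $\xi$, the decay length of the conditional mutual information (CMI). For $K$ pixels and $N$ time steps, denoisers of radius $2\xi\ln(\gamma^{1/2}NK/\varepsilon)$ reproduce the data to total variation error $\varepsilon$, where $\gamma$ is the prefactor of the decay. This theorem underlies their notion of phases of data distributions.

Their proof adapts the quantum argument of Sang and Hsieh [4]. It first bounds the error of one denoiser by the classical Fawzi–Renner inequality [5, 6]. It then reorganizes the circuit so that the denoisers in each layer commute, and telescopes the total variation error within layers and across layers. The recent account in Ref. [7] also starts from the recovery inequality and refers to Ref. [3] for the remaining steps.

In this work we compare whole trajectories instead. Their relative entropy can be computed exactly, so no recovery inequality, commutation argument or triangle inequality is needed. The proof consists of Lemma 2 and Eqs. (8) and (9). It lowers the sufficient radius to $\xi\ln(\gamma NK/\varepsilon^2)$, which halves the coefficient of $\ln(NK)$.

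The ingredients have precedents. Splitting a trajectory relative entropy into one-step terms is standard for diffusion models [1, 2, 8]. Its continuous-time form was used for local scores of log-concave graphical models in Ref. [9]. Sampling errors have been related to information quantities for masked diffusion [10, 11] and for constrained diffusion [12]. The one-gate cost in Lemma 2 is the modularity dissipation of Boyd, Mandal and Crutchfield [13], and it appears as an upper bound on the one-gate error in Refs. [3, 4]. Our contribution is to observe that these costs add exactly along the local Bayes circuit, and that this fact proves the theorem.

## II. Diffusion Models

Let $\Lambda$ be a $d$-dimensional lattice with $K=L^d$ sites, each carrying a real or discrete variable. A *gate* is a noisy channel $\mathcal N(y_A|x_A)$ that reads and changes only a region $A$. Given a width $r$, let $B$ be the set of sites outside $A$ within $\ell^\infty$ distance $r$ of it, and let $C$ be the rest of the lattice.

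Let $X\sim P$ be the input of the gate and $Y=(Y_A,X_B,X_C)\sim\mathcal N(P)$ its output. We write $p$ for conditional densities of these variables. The *local denoiser* and the *exact denoiser* replace $y_A$ by a sample from, respectively,

$$
\mathcal B(x_A|y_A,x_B)=\frac{\mathcal N(y_A|x_A)\,p(x_A|x_B)}{p(y_A|x_B)},\qquad
\mathcal B^*(x_A|y_A,x_B,x_C)=\frac{\mathcal N(y_A|x_A)\,p(x_A|x_B,x_C)}{p(y_A|x_B,x_C)} .
\tag{1}
$$

Where a denominator vanishes, the choice is arbitrary. The channel $\mathcal B$ is the local Bayes recovery channel of Ref. [3], and it depends on $P$ only through the marginal $P_{AB}$. The channel $\mathcal B^*$ satisfies

$$
P(x)\,\mathcal N(y_A|x_A)=\mathcal N(P)(y)\,\mathcal B^*(x_A|y).
\tag{2}
$$

The forward process has $N$ steps, $P_n=\mathcal N_n(P_{n-1})$. Each step $\mathcal N_n=\prod_l\mathcal N_{n,l}$ is a product of at most $K$ gates on disjoint regions $A_{n,l}$ of linear size at most $k$. The buffers $B_{n,l}$ of step $n$ have width $r_n$.

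Each step is carried out in *sub-steps*. A sub-step is a set of gates, each acting inside the region $C$ of all the others. One gate per sub-step, in any order, is always allowed. So is the reorganized process of Ref. [3], in which the regions $A\cup B$ within a sub-step are disjoint.

## III. Theoretical Results

We recall the theorem in Sec. III A, compute the cost of one local denoiser in Sec. III B, and add up the costs in Sec. III C. Section III D compares the result with Ref. [3].

### A. Markov length and the locality theorem

The CMI of a distribution $P$ is

$$
I(A:C|B)_P=\mathbb E\ln\frac{p(X_A|X_B,X_C)}{p(X_A|X_B)} ,
\tag{3}
$$

and $P$ has Markov length $\xi$ if $I(A:C|B)_P\le\gamma e^{-r/\xi}$ for the tripartitions above.

**Theorem 1** (Informal; Ref. [3]). *If the Markov length stays bounded during the diffusion, then local denoisers reverse the diffusion.*

We use three textbook facts [14]. The relative entropy $D_{\rm KL}$, and hence the CMI, is nonnegative. A channel acting on $C$ cannot increase $I(A:C|B)$. Total variation obeys Pinsker's inequality, $2\,\mathrm{TV}^2\le D_{\rm KL}$.

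### B. Cost of a single local denoiser

Define the *cost* of a gate as $\Delta=\mathbb E\ln(\mathcal B^*/\mathcal B)$, with the expectation taken over its input $X$ and output $Y$.

**Lemma 2.** *If $I(A:C|B)_P$ is finite, then*

$$
\Delta=I(A:C|B)_P-I(A:C|B)_{\mathcal N(P)}\le I(A:C|B)_P .
\tag{4}
$$

*Proof.* Divide the two formulas in Eq. (1). The factor $\mathcal N$ cancels, leaving

$$
\frac{\mathcal B^*}{\mathcal B}\cdot\frac{p(y_A|x_B,x_C)}{p(y_A|x_B)}=\frac{p(x_A|x_B,x_C)}{p(x_A|x_B)} .
\tag{5}
$$

Take $\mathbb E\ln$ of both sides and use Eq. (3). ∎

### C. Cost of a sequence of local denoisers

**Theorem 3** (Formal version of Theorem 1). *Suppose that for every gate $\mathcal N_{n,l}$, the distribution $P$ entering its sub-step satisfies*

$$
I(A_{n,l}:C_{n,l}|B_{n,l})_P\le\gamma e^{-r_n/\xi_n}.
\tag{6}
$$

*Let $\mathcal B_{n,l}$ be the local denoiser built from this $P$. Starting from $P_N$, apply these denoisers in the reverse order of the gates, and let $\hat P_n$ be the distribution once steps $N,\dots,n+1$ are undone. If*

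$$
r_n\ge\xi_n\ln\left(\gamma NK/\varepsilon^2\right)\qquad\text{for }n=1,\dots,N,
\tag{7}
$$

*then $\mathrm{TV}(P_n,\hat P_n)<\varepsilon$ for every $n=0,\dots,N$.*

*Proof.* Apply the gates one at a time, and number them $j=1,\dots,M$, where $M\le NK$. The gates preceding a given gate in its sub-step act inside its region $C$. They therefore leave its denoiser unchanged and do not increase its CMI. By Eqs. (4), (6) and (7), every gate has cost $\Delta_j\le\varepsilon^2/(NK)$.

Let $\mathbb P$ be the law of the forward trajectory $(X^{(0)},\dots,X^{(M)})$. Let $\mathbb Q$ be the law of the trajectory generated by the local denoisers, listed in the same order. Applying Eq. (2) for $j=1,\dots,M$ in turn gives

$$
\mathbb P=P_0(x^{(0)})\prod_j\mathcal N^{(j)}=P_N(x^{(M)})\prod_j\mathcal B^{*(j)},
\qquad\text{while}\qquad
\mathbb Q=P_N(x^{(M)})\prod_j\mathcal B^{(j)} .
\tag{8}
$$

Hence

$$
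2\,\mathrm{TV}(\mathbb P,\mathbb Q)^2\le D_{\rm KL}(\mathbb P\|\mathbb Q)=\mathbb E\ln\prod_j\frac{\mathcal B^{*(j)}}{\mathcal B^{(j)}}=\sum_j\Delta_j .
\tag{9}
$$

The sum is at most $\varepsilon^2$. Since $P_n$ and $\hat P_n$ are corresponding marginals of $\mathbb P$ and $\mathbb Q$, we get $\mathrm{TV}(P_n,\hat P_n)\le\varepsilon/\sqrt2$. ∎

**Remark (singular distributions).** Densities are only a notational convenience. In general, $\mathcal B$ and $\mathcal B^*$ are the regular conditional laws of $X_A$ given $(Y_A,X_B)$ and given $Y$, and $\Delta=I(X_A:X_C|Y_AX_B)$. Equation (4) follows by expanding $I(X_AY_A:X_C|X_B)$ with the chain rule in both orders, since $I(Y_A:X_C|X_AX_B)=0$. The equality in Eq. (9) is the chain rule for $D_{\rm KL}$, applied to the two backward Markov chains in Eq. (8). Both chain rules hold on standard Borel spaces [14].

### D. Comparison with the original statement

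The quantitative statement of Ref. [3] is given in its Sec. III C and its Supplementary Materials S2 D. It assumes a finite Markov length along the reorganized process, which gives Eq. (6). We index $\xi_n$ by the step in which a distribution is acted on. It concludes that $\mathrm{TV}(P_0,\hat P_0)<\varepsilon$, for the same denoisers, when

$$
r_n\ge2\xi_n\ln(\gamma^{1/2}NK/\varepsilon)=\xi_n\ln(\gamma N^2K^2/\varepsilon^2).
$$

This condition implies Eq. (7), so Theorem 3 contains that statement. Theorem 3 can also be applied to any time window, such as a single step or one side of a phase transition.

The depth bound is retained too. No denoiser in a sub-step changes a site that another one reads, so they can all run at once. Each region $A_{n,l}$ is within distance $r_n$ of $O((k+r_n)^d)$ others, so greedy coloring splits a step into that many sub-steps. Our error bound does not rely on this grouping.

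As in Refs. [3, 4], the hypothesis includes the distributions between sub-steps. In our Supplementary Materials (SM), Sec. S1 shows that this cannot be omitted for general noise.

## IV. Discussions

The proof rests on the identity $D_{\rm KL}(\mathbb P\|\mathbb Q)=\sum_j\Delta_j$. Local denoisers therefore reproduce the trajectory in relative entropy if and only if the gates destroy little CMI in total. For the final distribution alone, this condition is only sufficient. The smaller radius arises because we add the relative entropies before taking a square root.

References [3, 4] leave two technical points open: the appearance of $N$ in the radius, and the assumption on partially completed steps. SM S2 removes both for Gaussian noise with small steps, by combining the identity with a finite-step form of an estimate of Liu et al. [7]. Theorem 3 does not depend on the SM.

Our argument needs a joint law for the input and output of a gate. It therefore does not replace the proof for quantum states in Ref. [4].

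## References

[1] J. Sohl-Dickstein, E. Weiss, N. Maheswaranathan, and S. Ganguli, Deep unsupervised learning using nonequilibrium thermodynamics, ICML (2015).

[2] J. Ho, A. Jain, and P. Abbeel, Denoising diffusion probabilistic models, NeurIPS (2020).

[3] F. Hu, G. Liu, Y. F. Zhang, and X. Gao, Local diffusion models and phases of data distributions, arXiv:2508.06614 (2025).

[4] S. Sang and T. H. Hsieh, Stability of mixed-state quantum phases via finite Markov length, Phys. Rev. Lett. **134**, 070403 (2025).

[5] O. Fawzi and R. Renner, Quantum conditional mutual information and approximate Markov chains, Commun. Math. Phys. **340**, 575 (2015).

[6] K. Li and A. Winter, Squashed entanglement, $k$-extendibility, quantum Markov chains, and recovery maps, Found. Phys. **48**, 910 (2018).

[7] G. Liu, M. Okyay, Y. F. Zhang, F. Hu, R. Nandkishore, and X. Gao, Breakdown of local denoising as semantic speciation, arXiv:2609.38176 (2026).

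[8] J. Lu, A mathematical introduction to diffusion models, arXiv:2607.01693 (2026).

[9] G. A. Gottwald, S. Liu, Y. Marzouk, S. Reich, and X. T. Tong, Localized diffusion models, arXiv:2505.04417 (2025).

[10] G. Li and C. Cai, Breaking AR's sampling bottleneck: Provable acceleration via diffusion language models, arXiv:2505.21400 (2025).

[11] H. Lavenant and G. Zanella, Error bounds and optimal schedules for masked diffusions with factorized approximations, arXiv:2510.25544 (2025).

[12] A. Aghapour, E. Bayraktar, and A. Cohen, Conditional diffusion under linear constraints: Langevin mixing and information-theoretic guarantees, arXiv:2605.05387 (2026).

[13] A. B. Boyd, D. Mandal, and J. P. Crutchfield, Above and beyond the Landauer bound: Thermodynamics of modularity, arXiv:1708.03030 (2017).

[14] Y. Polyanskiy and Y. Wu, *Information Theory: From Coding to Learning* (Cambridge University Press, 2025).

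[15] D. Guo, Y. Wu, S. Shamai, and S. Verdú, Estimation in Gaussian noise: Properties of the minimum mean-square error, IEEE Trans. Inf. Theory **57**, 2371 (2011); arXiv:1004.3332.

---

# Supplementary Materials

## S1. Need for the Sub-step Hypothesis

Let $P_0$ give probability $1/2$ each to the all-zero and the all-one image. Let a single step replace every pixel by an independent fair bit. Both $P_0$ and $P_1$ have zero CMI for every $r\ge1$.

Apply to $P_1$ any circuit with $m$ layers of gates of diameter at most $w$. Two pixels more than $2mw$ apart remain independent, so one of the outcomes $00$ and $11$ has probability at most $1/4$. The output is thus at total variation distance at least $1/4$ from $P_0$, unless $2mw\ge L-1$. For general noise, a finite Markov length at whole steps does not by itself give a shallow local denoiser.

## S2. Gaussian Noise with Small Steps

Let $U\in\mathbb R^K$ be the data, with $\mathbb E|U|^2<\infty$, and let $Z$ be an independent standard Gaussian vector. Fix $s_0>0$ and $\tau>0$. Put $\eta=\tau/N$ and $s_n=s_0e^{n\eta}$, and let $P_n$ be the law of $U+\sqrt{s_n}Z$. Denoising thus stops at a positive noise level $s_0$.

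Step $n$ visits the pixels one at a time, in any order, and adds Gaussian noise of variance $s_n-s_{n-1}$ to each. The denoisers are those of Theorem 3, with a common width $r\ge0$.

**Theorem S1.** *Suppose that $\eta\le1$, and that $I(A:C|B)_{P_n}\le\gamma e^{-r/\xi}$ for every $n$ and every single pixel $A$. Then, for all $n$,*

$$
\mathrm{TV}(P_n,\hat P_n)^2\le K\tau\sqrt\kappa,\qquad \kappa=\gamma e^{-r/\xi}+(2r+1)^d\eta .
$$

*In particular, any fixed $r\ge\xi\ln(2\gamma K^2\tau^2/\varepsilon^4)$ gives error at most $\varepsilon$ for all sufficiently large $N$.*

The key estimate is Eq. (S2) below. Its infinitesimal form, which bounds the difference between the local and global scores by the CMI, is due to Liu et al. [7].

*Proof.* We use Corollary 1 of Ref. [15]. Let $W$ be a real random variable of finite variance and $G$ an independent standard Gaussian. For $u>0$, put $J(u)=I(W:\sqrt uW+G)$ and $V=\mathrm{Var}(W|\sqrt uW+G)$. Then $J'(u)=\frac12\mathbb EV$ and $J''(u)=-\frac12\mathbb EV^2$.

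Write $h$ for differential entropy and set

$$
g(\lambda)=h(W+e^{\lambda/2}G)=J(e^{-\lambda})+\tfrac\lambda2+\tfrac12\ln(2\pi e).
$$

With $u=e^{-\lambda}$ and $v=uV=\mathrm{Var}(G|\sqrt uW+G)$, we obtain $g'=\frac12(1-\mathbb Ev)$ and $g''=\frac12(\mathbb Ev-\mathbb Ev^2)$. Since $0\le\mathbb Ev\le1$ and $\mathbb Ev^2\le\mathbb EG^4=3$,

$$
0\le g'\le\tfrac12,\qquad-\tfrac32\le g''\le\tfrac12 .
\tag{S1}
$$

By averaging over conditional laws, the resulting monotonicity, Lipschitz and convexity bounds also hold for the entropy of one pixel given any set of other pixels. Here $\lambda$ is the logarithm of that pixel's noise variance. All these entropies are finite, because $s_0>0$ and $\mathbb E|U|^2<\infty$.

Fix the gate of step $n$ on a pixel $A$. Its input is obtained from $P_{n-1}$ by raising $\lambda$ by $\eta$ at some pixels of $B\cup C$. A pixel of $C$ cannot increase the CMI. A pixel of $B$ increases each of the four entropies in

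$$
I(A:C|B)=h(X_{AB})+h(X_{BC})-h(X_B)-h(X_{ABC})
$$

by an amount in $[0,\eta/2]$, so it increases the CMI by at most $\eta$. Since $|B|\le(2r+1)^d$, the input of the gate has CMI at most $\kappa$.

Now raise $\lambda$ at $A$ by $a\ge0$, and let $\phi(a)=h(X_A|X_B)-h(X_A|X_{BC})\ge0$ be the resulting CMI. By Eq. (S1), $\psi(a)=\phi(a)-a^2$ is concave. Take $a=\sqrt\kappa$, so that $a\ge\sqrt\eta\ge\eta$. Lemma 2 and concavity give

$$
\Delta=\phi(0)-\phi(\eta)\le\psi(0)-\psi(\eta)\le\frac\eta a\big(\psi(0)-\psi(a)\big)\le\frac\eta a(\kappa+a^2)=2\eta\sqrt\kappa .
\tag{S2}
$$

Summing over the $NK$ gates in Eq. (9) yields $2\,\mathrm{TV}(\mathbb P,\mathbb Q)^2\le2K\tau\sqrt\kappa$. Passing to marginals proves the theorem. ∎
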